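# The Query Complexity of the Exact k-NN Mode of a Sample from a Continuous Distribution

Claude

*Autonomous unpublished manuscript*

***Abstract*— We ask how many noisy distance queries are needed to identify, exactly, the point with the nearest $k^{th}$ neighbour among $n$ points. The points are drawn from a density on the unit ball of $\mathbb R^d$ whose highest peak is unique, smooth and nondegenerate. Algorithms must be correct with probability $1-\delta$ on every dataset in that ball. For fixed $d\ge2$, $\delta\le1/4$ and $0<\kappa<1$, with $k=\lfloor n^\kappa\rfloor$ and Gaussian noise, we determine the answer up to logarithmic factors on all but a vanishing fraction of samples. It is subquadratic throughout this range. For the usual choice $\kappa=4/(d+4)$ it is $n^{13/9}$, $n^{6/5}$ and $n^{29/28}$ in dimensions 2, 3 and 4, and $n$ in every higher dimension. Both bounds rest on a two-sided estimate of how fast the $k^{th}$ neighbour distance grows away from its minimiser.**

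## I. INTRODUCTION

The sample point with the smallest $k^{th}$ neighbour distance, called the k-NN mode, is a standard estimator of the mode of a density. Singhal, Pirojiwala and Karamchandani [1], [2] proposed finding it adaptively from noisy distances. Their algorithms query every pair at least once, and their bounds involve gaps between distances. This leaves open what the problem costs on the data that motivate it, namely a sample from a continuous distribution.

We answer this question for a density on the unit ball of $\mathbb R^d$, $d\ge2$, with a unique, smooth, nondegenerate highest peak, and for $k=\lfloor n^\kappa\rfloor$ with $0<\kappa<1$. Consider algorithms that are reliable on every dataset in the ball. Under Gaussian noise, their optimal cost on a typical sample is $n^{e_d(\kappa)}$ up to logarithmic factors, where:

| $d$ | $e_d(\kappa)$ |
|---|---|
| 2 | $\max\{2-\kappa,\ 1+\frac{2\kappa}3\}$ |
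| 3 | $\max\{\frac53-\frac{11\kappa}{12},\ \min(\frac23+\frac{14\kappa}{15},\ \frac{14}9-\frac{2\kappa}9)\}$ |
| 4 | $\max\{\frac32-\kappa,\ \min(\frac12+\frac{15\kappa}{14},\ \frac32-\frac\kappa2)\}$ |
| 5 | $\max\{1,\ \frac75-\frac{23\kappa}{20},\ \min(\frac25+\frac{52\kappa}{45},\ \frac{19}{15}-\frac{13\kappa}{30})\}$ |
| $\ge6$ | $\max\{1,\ (1-\kappa)(1+\frac2d)\}$ |

The lower bound applies even to an algorithm designed for the particular sample. The upper bound needs no knowledge of the density.

The main difficulty is that nearby points share almost all their neighbours, so their $k^{th}$ neighbour distances are strongly dependent and nearly tied. We determine the order of these differences at all spatial scales near the peak (Theorem 3).

We first formulate the problem and give an algorithm. We then prove its correctness and the matching bounds, and finally derive the table.

## II. RELATED WORK

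The query problem is due to [1]. The later version [2] gives gap-dependent upper bounds, and a restricted lower bound for the subproblem of finding one point's $k^{th}$ neighbour. These algorithms use no geometry, whereas ours relies on the data being $d$-dimensional. Adaptive distance queries have also been used for nearest neighbours [3], medoids [4] and nearest neighbour graphs [5]. Estimating one quantile from repeated noisy measurements is studied in [6]. We know of no earlier matching bounds for the exact k-NN mode of a random sample.

With exact data, [7] shows that $k$ of order $n^{4/(d+4)}$ gives the optimal rate for estimating the population mode, and [8] attains the optimal rate in linear time. The competition between a parabola and square-root fluctuations goes back to Chernoff [9] and Kim and Pollard [10]. We also need lower bounds on near ties, down to the spacing of the sample.

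Several of our tools are known. Locating points from anchors is landmark multidimensional scaling [11]. Our counting estimator is multilevel Monte Carlo [12] with selective refinement [13]. The lower bound uses the change of measure in [14]. Lemma 4 plays the role of the isolation and winner-gap lemmas of [15], [16], and its proof uses an exchangeable pair in the sense of Stein [17].

## III. PROBLEM FORMULATION

Let $\mathcal X=(x_1,\dots,x_n)$ lie in the closed unit ball of $\mathbb R^d$. Write $B(z,\rho)$ for a closed ball, and put
$$N(z,\rho)=\#\{j:x_j\in B(z,\rho)\},\qquad R(z)=\min\{\rho:N(z,\rho)\ge k+1\}.$$
The function $R$ is 1-Lipschitz, and $R_i=R(x_i)$ is the $k^{th}$ neighbour distance of $x_i$. A *k-NN mode* is an index minimising $R_i$. Let $i^*$ be the first such index, $x^*=x_{i^*}$ and $R^*=R_{i^*}$.

**Oracle:** A query $(i,j)$ returns $|x_i-x_j|^2$ plus fresh, centred, 1-sub-Gaussian noise. This is Regime 2 of [1]. It also covers the random coordinate queries of Regime 1, when the data lie in a $d$-dimensional affine subspace of $\mathbb R^m$ and are scaled by $m^{-1/2}$.

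An algorithm knows $n,k,d,\delta$, and only its queries are counted. It is *$\delta$-correct* if, on every dataset in the unit ball, it returns a wrong index with probability at most $\delta$, and it stops almost surely whenever the k-NN mode is unique.

**Assumption 1:** The points are i.i.d. from a law $\mu$ on the unit ball with density $f$. There is a point $\theta$ such that $f$ is $C^2$ near $\theta$, the Hessian at $\theta$ is negative definite, and $\sup_{|x-\theta|\ge\epsilon}f(x)<f(\theta)$ for every $\epsilon>0$.

Fix $c_0>0$ so that, on $B(\theta,3c_0)$, the density is positive and $C^2$ with negative definite Hessian. Put $\Omega=B(\theta,c_0)$ and $\Omega'=B(\theta,2c_0)$.

**Notation:** Throughout, $d\ge2$, $\kappa\in(0,1)$ and $\delta\in(0,1/4]$ are fixed, $k=\lfloor n^\kappa\rfloor$, $L=\log n$, and $n$ is large. Positive constants $c,C$ may depend on $f,d,\kappa,\delta$. We write $x\lesssim y$ if $x\le L^{b}y$ for large $n$, with $b$ depending only on $d$. The symbols $\wedge,\vee$ denote minimum and maximum. Define
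$$r=(k/n)^{1/d},\qquad \ell=n^{-1/d},\qquad \nu(u)=\sqrt{k(u\wedge r)/r},\qquad \omega(u)=\frac rk\nu(u)+ru^2,$$
$$\psi(u)=\frac{nu^d\,\omega(u)^{-2}}{1+n\,\omega(u)(u\wedge r)^{d-1}},\qquad \Psi=n+\max_{\ell\le u\le1}\psi(u).\tag{1}$$

Here $r$ is the order of $R^*$ and $\ell$ is the spacing of the sample. There are about $nu^d$ rivals at distance $u$ from $x^*$, and each will turn out to lose by about $\omega(u)$. The denominator of $\psi$ counts the rivals that one query can help to reject.

Both $\nu(\ell)=k^{(d-1)/(2d)}$ and $r/\ell$ grow as powers of $n$. For $\ell\le u\le1$ and $\lambda\ge1$,
$$\omega(u)\le2(u\wedge r),\qquad \omega(\lambda u)\le\lambda^2\omega(u),\qquad \omega(\lambda u)\ge\sqrt\lambda\,\omega(u)\ \text{ if }\lambda u\le r.\tag{2}$$

## IV. ALGORITHM

Let $\Lambda=L^a$, where $a=a(d)\ge1$ is given by Theorem 3. A number is *dyadic* if it is an integer power of 2. Let $\bar r\in[r,2r)$ be dyadic.

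### A. Locating a point

The first $d+1$ points serve as anchors. For $1\le p,q\le d$, let
$$G_{pq}=\langle x_p-x_{d+1},x_q-x_{d+1}\rangle,\qquad (P_j)_p=\langle x_j-x_{d+1},x_p-x_{d+1}\rangle.$$
These are linear combinations of squared distances. If $G$ is invertible, the vectors $G^{-1/2}P_j$ form an isometric copy of the dataset, which we identify with the dataset.

The *anchor test* estimates $G$ from $\lceil L^4\rceil$ queries per anchor pair. It passes if the estimate has smallest eigenvalue at least $2/L$.

For dyadic $w\in[1/n,1]$, let $y_j(w)$ be the plug-in estimate of $G^{-1/2}P_j$ from $\lceil L^5w^{-2}\rceil$ fresh queries of each pair among $j$ and the anchors. Its value is arbitrary if the estimate of $G$ is not positive definite. We regard all $y_j(w)$ as drawn in advance and paid for when first read.

### B. Counting the points in a ball

Fix a dyadic precision $\Delta\le\bar r$. For a ball $B$, put $F_{\bar r}^+=\{j:y_j(\bar r)\in B\}$ and $F_{\bar r}^-=\emptyset$. For dyadic $\Delta\le w<\bar r$, put
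$$F_w^+=\{j:y_j(w)\in B,\ y_j(2w)\notin B\},\qquad F_w^-=\{j:y_j(w)\notin B,\ y_j(2w)\in B\}.$$
Telescoping gives
$$N_\Delta(B):=\#\{j:y_j(\Delta)\in B\}=\sum_w(|F_w^+|-|F_w^-|).$$
Draw independent uniform marks $\tau_j\in[0,1]$. With a large constant $C_0=C_0(d)$, define
$$p_w=1\wedge\frac{L^4rw}{k\Delta^2},\qquad \widehat F_w^\pm=\frac{\#\{j\in F_w^\pm:\tau_j\le p_w\}}{p_w},$$
$$\widehat N(B)=\sum_w(\widehat F_w^+-\widehat F_w^-),\qquad \beta(B)=C_0\sum_{w:\,p_w<1}\ \sum_\pm\left(\sqrt{L\widehat F_w^\pm/p_w}+L/p_w\right).\tag{3}$$

We evaluate (3) for a whole family of *tested* balls at once. For $w<\bar r$, let $E_w$ be the set of locations within $2w$ of a tested sphere. Let $E_{\bar r}$ be the set within $\bar r$ of a tested ball. For each $w$ and each $j$ with $\tau_j\le p_w$, read $y_j(1),y_j(1/2),\dots,y_j(w)$ in order. Abandon $j$ as soon as some $y_j(v)$ is farther than $v$ from $E_w$.

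If $|y_j(v)-x_j|\le v$ for all $j,v$, every member of $F_w^\pm$ has $x_j\in E_w$ and is never abandoned. The procedure then computes (3) exactly.

### C. Eliminating candidates

Let $u(\Delta)$ be the least $u\in[\ell,1]$ with $\omega(u)\ge\Lambda^2\Delta$, or 1 if there is none. Call the stage with precision $\Delta$ *crowded* if both of the following hold:

- $n\,\omega(u)(u\wedge r)^{d-1}\ge1$ at $u=u(\Delta)$;
- some dyadic $s\in[\ell,1]$ satisfies $\Lambda^2\omega(s)\le\Delta$.

In a crowded stage, $s(\Delta)$ is the largest such $s$. Otherwise $s(\Delta)=\Delta$.

**Algorithm 1** MultilevelMode

1. If the anchor test fails, return the output of Fallback.
2. Set $\mathcal A\leftarrow\{1,\dots,n\}$ and $\rho\leftarrow4r$.
3. For $\Delta=\bar r,\bar r/2,\dots$, ending with the first $\Delta\le\omega(\ell)/\Lambda^2$:
   - Put $s=s(\Delta)$ and $K_b=B(y_b(s),s)$ for $b\in\mathcal A$.
   - With fresh marks, test all balls with centre in $\bigcup_{b\in\mathcal A}K_b$ and positive radius in $\{\rho+j\Delta:j=-12,\dots,1\}$.
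   - For each tested radius $\rho'$ and each $b\in\mathcal A$: if $\widehat N-\beta\ge k+1$ on $B(z,\rho')$ for all $z\in K_b$, set $\rho\leftarrow\rho\wedge(\rho'+\Delta)$.
   - Delete every $b$ such that $\widehat N+\beta\le k$ on $B(z,\rho+\Delta)$ for all $z\in K_b$.
4. If one index remains, return it. Otherwise return the output of Fallback.

**Fallback** works in rounds $t=1,2,\dots$. Round $t$ estimates all squared distances to within $2^{-t}$ from fresh queries, with failure probability at most $\delta8^{-t}$. It stops when one estimate of $R_i^2$ is more than $2^{1-t}$ below all the others. Its error probability is at most $\delta/7$, and it stops almost surely if the k-NN mode is unique. For $n$ below a threshold depending on $d,\kappa,\delta$, we use Fallback alone.

## V. CORRECTNESS OF THE ALGORITHM

This section makes no distributional assumption.

**Lemma 1:** *With probability at least $1-n^{-8}$, the anchor test estimates $G$ to within $1/L$ in operator norm and, if it passes, $|y_j(w)-x_j|\le w$ for all $j,w$.*

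*Proof:* An average of $T$ responses has error at most $C\sqrt{L/T}$ with probability $1-n^{-11}$. Take a union bound over the $O(nL)$ averages. The first claim follows, so passing the test implies $G\succeq I/L$. The map $G\mapsto G^{-1/2}$ is $CL^{3/2}$-Lipschitz on $\{G\succeq I/(2L)\}$. Hence $y_j(w)$ has error at most $CL^{3/2}\cdot wL^{-2}\le w$. ∎

**Lemma 2:** *Given all the $y_j(w)$, in each stage the following holds with probability at least $1-n^{-10}$. For every ball $B$ and every $w$,*
$$|\widehat N(B)-N_\Delta(B)|\le\beta(B),\qquad \widehat F_w^\pm\le2|F_w^\pm|+CL/p_w.$$

*Proof:* Each $F_w^\pm$ is determined by the intersection of $B$ with at most $2n$ fixed points, so only $O(n^{d+1})$ sets occur for each $w$. Bernstein's inequality and a union bound give
$$\big|\widehat F-|F|\big|\le C\big(\sqrt{L|F|/p_w}+L/p_w\big)$$
for all of them. This implies the second claim, and also $|F|\le2\widehat F+CL/p_w$. Substituting the latter gives the first claim, because levels with $p_w=1$ have no error. ∎

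**Theorem 1:** *Algorithm 1 is $\delta$-correct.*

*Proof:* A maximal subset of the data with pairwise distances above $4r$ has at most $((1+2r)/(2r))^d$ elements, by volume. One of them therefore has at least $k(2/(1+2r))^d\ge k+1$ data points within $4r$. So $\rho\ge R^*$ initially.

The events of Lemmas 1 and 2 hold throughout with probability at least $1-2n^{-8}$. On them, $x_b\in K_b$ and
$$N(z,\rho'-\Delta)\le N_\Delta(B(z,\rho'))\le N(z,\rho'+\Delta).\tag{4}$$
An update of $\rho$ certifies $R_b\le\rho'+\Delta$, so it preserves $\rho\ge R^*$. A deletion certifies $R_b>\rho$, so no minimiser is deleted. The total error probability is at most $2n^{-8}+\delta/7\le\delta$. ∎

## VI. QUERY COMPLEXITY

**Theorem 2:** *Fix $d\ge2$, $\kappa\in(0,1)$ and $\delta\in(0,1/4]$, let $k=\lfloor n^\kappa\rfloor$, and let Assumption 1 hold. With probability tending to one, the sample has a unique k-NN mode and both of the following hold.*

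*(a) The expected number of queries of Algorithm 1 on this sample is $\lesssim\Psi$.*

*(b) With standard Gaussian noise, the expected number of queries of every $\delta$-correct algorithm on this sample is $\gtrsim\Psi$.*

*Moreover, $\Psi=\Theta(n^{e_d(\kappa)})$.*

The proof needs two facts about the sample. The first is the relative Vapnik–Chervonenkis inequality, applied to a class of bounded VC dimension (see [18]).

**Lemma 3:** *With probability at least $1-n^{-10}$, every Boolean combination $S$ of at most four balls and half-spaces, open or closed, satisfies*
$$\big|\#\{j:x_j\in S\}-n\mu(S)\big|\le C\big(\sqrt{n\mu(S)L}+L\big).$$

Call such a sample *regular*, and put $M(z,\rho)=n\mu(B(z,\rho))$. A regular sample has the following properties. Radii in (R2) and (R3) range over any fixed interval $[cr,Cr]$.

**(R1)** Every ball of radius $L\ell/2$ centred in $\Omega'$ contains a sample point. For $z\in\Omega'$, we have $cr\le R(z)\le Cr$ and $N(z,R(z))=k+O(L)$. For each fixed $\epsilon>0$ there is $c>0$ such that
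$$N(z,(1+c)R^*)\le(1-c)k\quad\text{whenever }|z-\theta|\ge\epsilon.$$
In particular, $|x^*-\theta|=o(1)$.

**(R2)** For $z\in\Omega'$ and $\rho<\rho'$,
$$ck(\rho'-\rho)/r-CL\le N(z,\rho')-N(z,\rho)\le Ck(\rho'-\rho)/r+CL.$$

**(R3)** On $\Omega'$, the Hessian of $M(\cdot,\rho)$ lies between $-CkI$ and $-ckI$. If $z,z'\in\Omega'$, $|z-z'|\le u$ and $u\ge\ell$, then
$$\big|N(z',\rho)-N(z,\rho)-M(z',\rho)+M(z,\rho)\big|\le L\nu(u).$$

For the display in (R1), a sample point within $L\ell$ of $\theta$ shows that $nf(\theta)\operatorname{vol}B(0,R^*)\le(1+o(1))k$, and $f$ is uniformly smaller than $f(\theta)$ away from $\theta$. The rest of (R1), and (R2), follow by applying Lemma 3 to balls, spheres and shells. For (R3), apply it to the two differences of the balls, whose expected counts are at most $C\nu(u)^2$.

The second fact is proved in Appendix A.

**Theorem 3:** *Under the hypotheses of Theorem 2, there is $a=a(d)\ge1$ such that, with $\Lambda=L^a$ and probability tending to one:*

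*(i) $R(z)-R^*\le\Lambda\,\omega(|z-x^*|\vee\ell)$ for every $z\in\Omega$;*

*(ii) $R(z)-R^*\ge\Lambda^{-1}\omega(|z-x^*|\vee\ell)$ for every sample point $z\ne x^*$, and for every $z\in\Omega$ with $|z-x^*|\ge\Lambda\ell$.*

In particular, the two smallest $k^{th}$ neighbour distances differ by $\omega(\ell)=r(k^{-(d+1)/(2d)}+n^{-2/d})$, up to logarithmic factors.

For the rest of this section, fix a regular sample that satisfies Theorem 3, has distinct pairwise distances, and has $G\succeq3I/L$. These conditions hold with probability tending to one, since $G$ is almost surely invertible and its law does not depend on $n$.

### A. Proof of Theorem 2(a)

Work on the events of Lemmas 1 and 2. The anchor test then passes. In every stage $k\Delta/r\ge\nu(\ell)/(2\Lambda^2)$, which is at least a positive power of $n$.

*Error bars.* Tested radii are at most $6r$. Since $f$ is bounded, regularity gives $|F_w^\pm|\le Ckw/r$. There are $O(L)$ levels, so (3) and Lemma 2 give
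$$\beta(B)\le CL^{-1/2}k\Delta/r=o(k\Delta/r).\tag{5}$$

*The threshold.* We claim that each stage starts with $\rho\le R^*+12\Delta$ and ends with $\rho\le R^*+6\Delta$. The first inequality holds initially, and the second implies the first for the next stage.

Every $z\in K_{i^*}$ lies in $\Omega$ and has $R(z)\le R^*+2\Delta$. If $s=\Delta$, this follows from the Lipschitz property. In a crowded stage $s\le2/\Lambda$, and Theorem 3(i) gives $R(z)-R^*\le4\Lambda\omega(s)\le\Delta$.

If $\rho>R^*+6\Delta$, some tested radius $\rho'$ lies in $[R^*+4\Delta,R^*+5\Delta)$. By (4) and (R2), for all $z\in K_{i^*}$,
$$N_\Delta(B(z,\rho'))\ge N(z,R(z)+\Delta)\ge k+1+ck\Delta/r.$$
By (5) the update succeeds, which proves the claim.

*The survivors.* Let $\Delta\le r/L$. After the update, $N_\Delta(B(z,\rho+\Delta))\le N(z,R^*+8\Delta)$. This is at most $k-ck\Delta/r$ when $z\notin\Omega$, by (R1). The same bound holds when $z\in\Omega$ and $R(z)>R^*+9\Delta$, by (R2). So, by (5),
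$$\text{every survivor }b\text{ has some }z\in K_b\cap\Omega\text{ with }R(z)\le R^*+9\Delta.\tag{6}$$
In the last stage $s=\Delta$, so survivors have $R_b\le R^*+11\Delta<R^*+\omega(\ell)/\Lambda$. By Theorem 3(ii), only $i^*$ remains.

Now fix a stage and write $u=u(\Delta)$ and $\omega=\omega(u)$. The definitions give $\omega\le2\Lambda^2\Delta$ and $s\le u$.

All candidates entering this stage lie within $3\Lambda u$ of $x^*$. This is trivial if $u=1$. Otherwise $\omega\ge\Lambda^2\Delta$, so (2) gives $2\Delta\le r/L$ and $s(2\Delta)\le u$. Apply (6) to the previous stage. Since $18\Delta<\omega/\Lambda$, Theorem 3(ii) places the point $z$ within $\Lambda u$ of $x^*$, which proves the assertion. Consequently $|\mathcal A|\lesssim nu^d$, and all tested centres lie within $5\Lambda u$ of $x^*$.

We also have
$$\psi(u)\gtrsim\begin{cases}u(1+u/r)^{d-1}\omega^{-3}&\text{in a crowded stage},\\ nu^d\omega^{-2}&\text{otherwise.}\end{cases}\tag{7}$$
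This follows directly from (1), unless the stage fails only the second condition for being crowded. In that case $\omega\lesssim\Delta\lesssim\omega(\ell)$. Then (2) gives $u\lesssim\ell$ and $n\omega(u\wedge r)^{d-1}\lesssim1$, as required.

*Cost of locating candidates.* This cost is $\lesssim nu^ds^{-2}$. If $s=\Delta$, it is $\lesssim\psi(u)$ by (7).

In a crowded stage, maximality of $s$ gives $\omega(s)\gtrsim\omega(u)$. Considering which term of $\omega(s)$ is larger leaves two possibilities:

- $s\gtrsim u$. The cost is then $\lesssim nu^{d-2}\le n$.
- $u>r$, $s\gtrsim r$ and $\omega\lesssim r/\sqrt k$. The cost is then $\lesssim ku^dr^{-d-2}\lesssim\psi(u)$.

*Cost of counting.* Reading all $y_j(1)$ costs $\lesssim n$. For $v<1$, the estimate $y_j(v)$ is read only if $\tau_j\le p_{v\wedge\bar r}$ and $x_j$ is within $4v$ of some $E_w$ with $w\le v$. Let $n_v$ count the points satisfying the latter condition. The marks are fresh, so the expected cost at precision $v$ is $\lesssim v^{-2}p_{v\wedge\bar r}\,n_v$. We bound $n_v$ by regularity.

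- If $v\ge\bar r$, then $n_v\lesssim n(u+v)^d$, and the cost is $\lesssim n+nu^d/(k\Delta^2)$. This is $\lesssim n+\psi(u)$, because the denominator in (1) is at most $3k$.
- If $v<\bar r$ and the stage is not crowded, the points lie within $Cv$ of the spheres $\partial B(x_b,\rho)$, $b\in\mathcal A$. So $n_v\lesssim nu^d\,kv/r$, and the cost is $\lesssim nu^d\Delta^{-2}\lesssim\psi(u)$.
- If $v<\bar r$ and the stage is crowded, the points lie within $C(\Lambda u+v)$ of $\partial B(x^*,\rho)$. So $n_v\lesssim n(u+v)(u+r)^{d-1}$, and the cost is $\lesssim\Delta^{-2}(1+u/v)(1+u/r)^{d-1}$. This is $\lesssim\psi(u)$, since $v\ge\Delta\gtrsim\omega$ and $\omega\le2u$.

Summing over $O(L^2)$ pairs $(\Delta,v)$ gives $\lesssim\Psi$.

Finally, the excluded events have probability at most $2n^{-8}$. The main loop always costs $\lesssim n^3$. Fallback has expected cost $\lesssim n^4$, because the gap between the two smallest values of $R_i^2$ is at least $r^2/k\ge1/n$. The excluded events therefore contribute $o(1)$. ∎

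### B. Proof of Theorem 2(b)

Let $T$ be the expected number of queries on the sample, and $T_j$ the expected number involving $j$. Then $\sum_jT_j\le2T$.

We use [14, Lemma 1]. For two instances, the sum over arms of the expected number of pulls times the Kullback–Leibler divergence is at least the binary divergence between the two probabilities of any event decided by the stopping time.

Suppose that moving the points of a set $S$ by at most $2w$ each, within the unit ball, makes $i^*$ a wrong answer. Only pairs meeting $S$ change their means, each by $O(w)$. The probability of returning $i^*$ falls from at least $3/4$ to at most $1/4$. Apply the lemma to truncated runs and pass to the limit, to obtain
$$\sum_{j\in S}T_j\ge cw^{-2}.\tag{8}$$

*The term $n$.* Move any $x_j\ne x^*$ onto $x^*$. The two points now have the same $k^{th}$ neighbour. Moving $x_j$ slightly towards that neighbour makes $j$ beat $i^*$. So $T_j\ge c$ by (8), and $T\ge cn$.

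*The term $\psi(u)$.* Doubling $u$ changes $\psi(u)$ by a bounded factor, so we may assume $L\ell\le u\le1/(L\Lambda)$. Put $w=L\Lambda\,\omega(u)=o(r)$ and $J=\{b\ne i^*:|x_b-x^*|\le u\}$. Regularity gives $|J|\ge cnu^d$.

For $b\in J$, Theorem 3(i) and (R2) show that the open ball of radius $R^*$ about $x_b$ contains at least $k-C\Lambda k\omega(u)/r$ points. Consider the half-shell
$$S_b=\{j:\ R^*<|x_j-x_b|\le R^*+w,\ \ \langle x_j-x_b,\,x_b-x^*\rangle\ge0\}.$$
It contains at least $ckw/r$ points, which is more than that ball needs to reach $k+1$.

Move these points radially towards $x_b$, to distance $R^*-\epsilon$. For small $\epsilon>0$, their squared distances from $x^*$, both before and after the move, are at least
$$(R^*-\epsilon)^2+|x_b-x^*|^2>(R^*)^2.$$
Thus $R_{i^*}$ is unchanged, while $R_b$ drops below $R^*$. So (8) applies to every $S_b$.

A given $j$ belongs to $S_b$ only if $x_b$ lies in both $B(x^*,u)$ and a shell of width $w$ about $x_j$. This intersection has volume at most $Cw(u\wedge r)^{d-1}$. By regularity, $j$ belongs to at most $C(L+nw(u\wedge r)^{d-1})$ of the sets $S_b$. Summing (8) over $J$ gives
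$$T\ge\frac{c\,nu^dw^{-2}}{L+nw(u\wedge r)^{d-1}}\gtrsim\psi(u).\qquad∎$$

## VII. DEPENDENCE ON k AND d

We now evaluate $\Psi$, ignoring constant factors. The function $\psi$ is the smaller of
$$\psi_1(u)=nu^d\omega(u)^{-2},\qquad \psi_2(u)=u^d(u\wedge r)^{1-d}\omega(u)^{-3}.$$
Their ratio is increasing, and they cross at some $u_c\in[\ell,r]$. On $[u_c,r]$, the function $\psi_2$ decreases. Two ranges remain.

*1) Distant rivals:* On $[r,1]$,
$$\psi(u)\asymp r^{-d-2}u^d(k^{-1/2}+u^2)^{-3}.$$
The maximum is at $u=1$ or at $u=r\vee k^{-1/4}$. This contributes $(n/k)^{1+2/d}$ and, if $\kappa\le4/(d+4)$, also $(n/k)^{1+2/d}k^{(6-d)/4}$. For larger $\kappa$, the second expression is dominated by the other entries of the table.

*2) Nearby rivals:* Let $t>0$ solve $kt^2=\nu(t)$. On $[\ell,u_c]$, the function $\psi_1$ scales as $u^{d-1}$ below $t$ and as $u^{d-4}$ above $t$. We have $u_c\le t$ exactly when
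$$\kappa\le\kappa_d:=\frac{4d-2}{d^2+2d-2}.$$
Note that $\kappa_2=1$. The maximum over this range is as follows.

| Case | Maximiser | Value |
|---|---|---|
| $\kappa\le\kappa_d$ | $u_c=(k/(rn^2))^{1/(2d-1)}$ | $n^{2/d}k^{(d-1)(3d-2)/(d(2d-1))}$ |
| $\kappa>\kappa_d$, $d=3$ | $t=(kr)^{-1/3}$ | $n^{14/9}k^{-2/9}$ |
| $\kappa>\kappa_d$, $d\ge4$ | $u_c=(nr)^{-1/(d+1)}$ | $n^{5/(d+1)}(n/k)^{(3d-2)/(d(d+1))}$ |

This contribution peaks at $\kappa=\kappa_d$, with exponent $(8d-6)/(d^2+2d-2)$. That exponent is below 1 exactly when $d\ge6$.

Combining both ranges with the term $n$ gives the table in Section I and completes Theorem 2. At $\kappa=4/(d+4)$, the exponent is
$$\max\left\{1,\ \frac{16d-6}{(2d-1)(d+4)}\right\}.$$

## VIII. FUTURE WORK

Our results do not cover $d=1$, bounded $k$, $k$ proportional to $n$, or data on a curved manifold. We have not optimised the logarithmic factors. The lower bound uses Gaussian noise and correctness on every dataset in the ball. Coordinate queries, or algorithms that need only succeed on random samples, may allow smaller costs.

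## REFERENCES

[1] A. Singhal, S. Pirojiwala and N. Karamchandani (guide), "Adaptive mode estimation of continuous distribution," project report, 2020.

[2] A. Singhal, S. Pirojiwala and N. Karamchandani, "Query complexity of k-NN based mode estimation," arXiv:2010.13491, 2020.

[3] D. LeJeune, R. Heckel and R. Baraniuk, "Adaptive estimation for approximate k-nearest-neighbor computations," *AISTATS*, 2019.

[4] V. Bagaria, G. Kamath, V. Ntranos, M. Zhang and D. Tse, "Medoids in almost-linear time via multi-armed bandits," *AISTATS*, 2018.

[5] B. Mason, A. Tripathy and R. Nowak, "Learning nearest neighbor graphs from noisy distance samples," *NeurIPS*, 2019.

[6] Y. Wang, T. Baharav, Y. Han, J. Jiao and D. Tse, "Beyond the best: Estimating distribution functionals in infinite-armed bandits," *NeurIPS*, 2022.

[7] S. Dasgupta and S. Kpotufe, "Optimal rates for k-NN density and mode estimation," *NIPS*, 2014.

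[8] E. Arias-Castro, W. Qiao and L. Zheng, "Estimation of the global mode of a density: Minimaxity, adaptation, and computational complexity," arXiv:2104.07870, 2021.

[9] H. Chernoff, "Estimation of the mode," *Ann. Inst. Statist. Math.*, 1964.

[10] J. Kim and D. Pollard, "Cube root asymptotics," *Ann. Statist.*, 1990.

[11] V. de Silva and J. Tenenbaum, "Sparse multidimensional scaling using landmark points," technical report, 2004.

[12] M. Giles, "Multilevel Monte Carlo path simulation," *Oper. Res.*, 2008.

[13] D. Elfverson, F. Hellman and A. Målqvist, "A multilevel Monte Carlo method for computing failure probabilities," *SIAM/ASA J. Uncertain. Quantif.*, 2016.

[14] E. Kaufmann, O. Cappé and A. Garivier, "On the complexity of best-arm identification in multi-armed bandit models," *JMLR*, 2016.

[15] K. Mulmuley, U. Vazirani and V. Vazirani, "Matching is as easy as matrix inversion," *Combinatorica*, 1987.

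[16] R. Beier and B. Vöcking, "Typical properties of winners and losers in discrete optimization," *SIAM J. Comput.*, 2006.

[17] C. Stein, *Approximate Computation of Expectations*, IMS, 1986.

[18] K. Chaudhuri and S. Dasgupta, "Rates of convergence for the cluster tree," *NIPS*, 2010.

## APPENDIX A: PROOF OF THEOREM 3

By (R1), a sample point outside $\Omega$ has $R(z)-R^*\ge cr$ and so satisfies (ii). It remains to consider points of $\Omega$.

### A. The upper estimate

Suppose the sample is regular, and let $g=\nabla_zM(x^*,R^*)$. For $L\ell\le u\le c_0/2$, we claim that
$$|g|u\le CL\,(k/r)\,\omega(u).\tag{9}$$
If $g\ne0$, choose a sample point $z$ within $u/2$ of $x^*+ug/|g|$. Then $\langle g,z-x^*\rangle\ge|g|u/2$. Since $R(z)\ge R^*$, we have $N(z,R^*)\le k+CL$, whereas $N(x^*,R^*)>k$. Now (R3) gives (9).

Using (R3) again, $N(z,R^*)\ge k-CL(k/r)\omega(u)$ for every $z\in B(x^*,u)$. By (R2), $R(z)-R^*\le CL\omega(u)$. Taking $u=|z-x^*|\vee L\ell$ proves (i) when $|z-x^*|\le c_0/2$. For the other points of $\Omega$, it follows from $R(z)\le Cr$.

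### B. Separated points are not nearly tied

**Lemma 4:** *Fix $u\in[\ell/L,r/L]$. With probability $1-O(L^{-3})$, uniformly in $u$, every $b$ with $|x_b-x^*|\ge u$ satisfies*
$$R_b-R^*\ge L^{-8}(r/k)\nu(u).$$

The idea is to perturb a fraction $p$ of the points without changing the law of the sample. The old winner then falls behind by an expected amount nearly proportional to $p$. A near tie would make it fall behind by an amount proportional to $\sqrt p$.

*Proof:* Write $\nu=\nu(u)$, $p=L^{-8}$ and $i=i^*$. Note that $\nu$ is at least a positive power of $n$.

*Step 1: The perturbation.* Independently for each $j$, propose a uniform point $y\in B(x_j,u/4)$. Set $x_j'=y$ with probability $1\wedge(f(y)/f(x_j))$, and $x_j'=x_j$ otherwise. This Metropolis step makes $(x_j,x_j')$ exchangeable.

Let $\xi_j$ be independent Bernoulli$(p)$ variables. Set $\tilde x_j=x_j'$ if $\xi_j=1$, and $\tilde x_j=x_j$ otherwise. Primes and tildes denote quantities computed from these two datasets. The triple $(\mathcal X,\tilde{\mathcal X},\xi)$ has the same law as $(\tilde{\mathcal X},\mathcal X,\xi)$.

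Write $N(B)$ for the count in a ball $B$. Let
$$D'=\sup_B|N(B)-N'(B)|,\qquad \tilde D=\sup_B|N(B)-\tilde N(B)|,$$
over balls of radius at most the bound $Cr$ in (R1). We claim that
$$\mathbb P(D'\vee\tilde D>L\nu)=O(n^{-10}).\tag{10}$$
Given the unordered pairs $\{x_j,x_j'\}$, the nonzero terms of $N(B)-N'(B)$ are independent fair signs. Only $O(n^{d+1})$ different sums occur. On a regular sample, each has at most $C\nu^2$ nonzero terms, since these come from points within $u/4$ of $\partial B$. Hoeffding's inequality and a union bound give the claim for $D'$. The same argument applies to $\tilde D$.

Let $\mathcal G$ be the event that $\mathcal X$ and $\tilde{\mathcal X}$ are regular and $\tilde D\le L\nu$. Let $\tilde i$ be the first k-NN mode of $\tilde{\mathcal X}$, and put
$$\mathcal H=\mathcal G\cap\{\xi_i=\xi_{\tilde i}=0\}.$$
This event is invariant under swapping the datasets. Since $\xi$ is independent of each dataset separately, $\mathbb P(\mathcal H^c)\le3p$.

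*Step 2: Linearisation.* For regular $\mathcal X$ and $x_b\in\Omega$, put
$$B_b=B(x_b,R_b),\qquad Z_b=N(B_b)-\tilde N(B_b),\qquad \lambda_b=\frac rk\,\partial_\rho M(x_b,R_b)\in[c,C].$$
On $\mathcal G\cap\{\xi_b=0\}$,
$$\frac kr(\tilde R_b-R_b)=\frac{Z_b}{\lambda_b}+O(\nu^{2/3}).\tag{11}$$
Indeed, the shell about $x_b$ between radii $R_b$ and $\tilde R_b$ has signed count $Z_b+O(L)$ in $\tilde{\mathcal X}$. Since $|Z_b|\le L\nu$, regularity gives
$$M(x_b,\tilde R_b)-M(x_b,R_b)=Z_b+O(L\sqrt\nu).$$
Hence $|\tilde R_b-R_b|\le CL\nu r/k$. As $\partial_\rho^2M=O(k/r^2)$ and $\nu^2\le k$, replacing the left side by its linear approximation costs $O(L^2)$. This proves (11).

Note also that
$$\big|\mathbb E[Z_b\mid\mathcal X]\big|\le p\,\mathbb E[D'\mid\mathcal X].\tag{12}$$

*Step 3: The old winner loses little.* Let $Y=(k/r)(\tilde R_i-\tilde R^*)\mathbf 1_{\mathcal H}$, which is nonnegative. Swap symmetry gives $\mathbb E[(R^*-\tilde R^*)\mathbf 1_{\mathcal H}]=0$. Therefore, by (11),
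$$\mathbb EY=\frac kr\,\mathbb E[(\tilde R_i-R_i)\mathbf 1_{\mathcal H}]=\mathbb E\Big[\frac{Z_i}{\lambda_i}\mathbf 1_{\mathcal H}\Big]+O(\nu^{2/3}).$$
Replacing $\mathcal H$ by the event that $\mathcal X$ is regular changes the last expectation by at most $CpL\nu+Cn\,\mathbb P(\mathcal G^c)$. After this replacement, (10) and (12) bound it by $CpL\nu$. Thus
$$\mathbb EY\le CpL\nu.\tag{13}$$

*Step 4: A near tie would cause a larger loss.* Let $\mathcal B$ be the event that $\mathcal X$ is regular, $\mathbb E[D'\mid\mathcal X]\le2L\nu$, and the conclusion of the lemma fails. The first two conditions fail with probability $O(n^{-8})$, by (10) and Markov's inequality. It suffices to bound $\mathbb P(\mathcal B)$.

Condition on $\mathcal X\in\mathcal B$, and let $b$ be the first violating index. Then
$$W=Z_i/\lambda_i-Z_b/\lambda_b$$
is a sum over $j$ of independent, uniformly bounded terms. By (12), its mean is $O(pL\nu)$.

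To bound its variance from below, let $e=(x_i-x_b)/|x_i-x_b|$. Consider the indices $j$ with
$$R_i-u/8\le|x_j-x_i|\le R_i,\qquad \langle x_j-x_i,e\rangle\ge R_i/2.$$
By regularity there are at least $c\nu^2$ of them. Projecting $x_j-x_b$ onto the direction of $x_j-x_i$ gives
$$|x_j-x_b|\ge|x_j-x_i|+u/2\ge R_i+3u/8>R_b+u/4.$$
The last step uses $R_b-R_i\le p(r/k)\nu=pu/\nu=o(u)$. So each such point stays outside $B_b$, and it leaves $B_i$ with probability between $cp$ and $p$. Hence $\operatorname{Var}(W\mid\mathcal X)\ge cp\nu^2$, which tends to infinity.

Since $pL\nu=o(\sqrt p\,\nu)$, the Berry–Esseen theorem gives $W\ge c\sqrt p\,\nu$ with conditional probability at least $1/10$. If in addition $\mathcal H$ holds and $\xi_b=0$, then (11) yields
$$Y\ge\frac kr(\tilde R_i-\tilde R_b)\ge W-p\nu-O(\nu^{2/3})\ge c'\sqrt p\,\nu.$$
By (13) and Markov's inequality,
$$\mathbb P(\mathcal B)/10\le3p+p+CL\sqrt p=O(L^{-3}).\qquad∎$$

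### C. The winner has no very close neighbour

Apply Lemma 4 at the $O(L)$ scales $\ell/L,2\ell/L,4\ell/L,\dots$ up to $r/L$. With probability $1-o(1)$, it holds at all of them and the sample is regular.

Let $x^{(j)}$ and $\rho^{(j)}$ be the first k-NN mode and its $k^{th}$ neighbour distance after deleting $x_j$. They are independent of $x_j$. For $j\ne i^*$, (R2) gives
$$R^*\le R(x^{(j)})\le\rho^{(j)}\le R^*+CLr/k.\tag{14}$$
Lemma 4 at scale $\ell/L$ then forces $|x^{(j)}-x^*|<\ell/L$.

So $|x_j-x^*|<\ell/L$ implies $x_j\in B(x^{(j)},2\ell/L)$. By independence, the latter event has probability at most $C/(nL^d)$. Summing over $j$, with probability $1-o(1)$ no other sample point lies within $\ell/L$ of $x^*$. On this event, for all $j\ne i^*$,
$$x^{(j)}=x^*,\qquad R_j-R^*\gtrsim\frac rk\,\nu(|x_j-x^*|\vee\ell).\tag{15}$$

### D. The quadratic term

Let $t>0$ solve $kt^2=\nu(t)$, and put $t'=t\vee L\ell$. Since $t\le k^{-1/4}$, we may use $u=t'$ in (9), which gives $|g|\le CLkt'$.

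Let $z\in\Omega$ and $h=|z-x^*|\ge L^2t'$. Then $\nu(h)\le L^{-3}kh^2$, so (R3) gives
$$N(z,R^*)\le k+CL+|g|h-ckh^2+L\nu(h)\le k-c'kh^2.$$
By (R2), $R(z)-R^*\ge crh^2$, which proves (ii) for these points. For sample points with $h<L^2t'$ there are two cases.

*Case $\kappa\le4/(d+1)$.* Here $k\ell^2\le\nu(\ell)$, so $t\ge\ell$ and $h\vee\ell\le L^3t$. Therefore $k(h\vee\ell)^2\le L^6\nu(h\vee\ell)$, and (15) proves (ii).

*Case $\kappa>4/(d+1)$.* Here $\nu(\ell)\le n^{-c}k\ell^2$ and $h<L^3\ell$. Put $\eta=L^{-6d}$. It suffices to exclude any $j\ne i^*$ with $|x_j-x^*|<L^3\ell$ and $R_j-R^*\le\eta r\ell^2$.

For such a $j$, (14) and (R2) give
$$|N(x_j,\rho^{(j)})-N(x^*,\rho^{(j)})|\le C\eta k\ell^2.$$
By (R3) and (15), $x_j$ lies in
$$V_j=\big\{z\in B(x^{(j)},L^3\ell):\ |M(z,\rho^{(j)})-M(x^{(j)},\rho^{(j)})|\le C'\eta k\ell^2\big\}.$$
We take $V_j$ to be empty unless $x^{(j)}\in\Omega$ and $\rho^{(j)}\in[cr,Cr]$. This set is independent of $x_j$.

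By the Hessian bound in (R3), $V_j$ meets every line in a set of length at most $C\sqrt\eta\,\ell$. Its volume is therefore at most $C\sqrt\eta\,L^{3(d-1)}\ell^d$, and
$$\sum_j\mathbb P(x_j\in V_j)\le CL^{-3}.$$
This proves (ii) for all sample points.

### E. Points outside the sample

Let $z\in\Omega$. By (R1), there is a sample point $x$ with $|x-z|\le2L\ell$ and $\langle\nabla_zM(z,\rho),x-z\rangle\ge0$ at $\rho=R(z)$. Then (R3) and (R2) give
$$R(x)\le R(z)+L^3\omega(\ell).$$
Let $a_1=a_1(d)$ be an exponent for which (ii) holds at sample points. If $h=|z-x^*|\ge L^a\ell$ and $a\ge2$, then $|x-x^*|\ge h/2$, so
$$R(z)-R^*\ge\tfrac14L^{-a_1}\omega(h)-L^3\omega(\ell).$$
By (2), $\omega(h)\ge L^{a/2}\omega(\ell)$. For $a\ge2a_1+8$, the right side is therefore at least $L^{-a}\omega(h)$. This completes the proof of Theorem 3. ∎
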